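# Assist or Pool: A Worst-Case Limit on Learning without Sharing Data in Multi-Organization Collaborations

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizations that hold different features of the same records would like the accuracy of pooled data without revealing those data. Gradient Assisted Learning (GAL) comes close to this goal in experiments. We determine, up to logarithmic factors, how far any method can go in the worst case. The setting is well-specified additive regression with sub-Gaussian data, a fixed number of organizations, $N$ records with a common key, $d$ features per organization, and finite Lipschitz model classes of log-size $h$, where $\log(4Nd)\le h\le N$. A protocol is charged for the mutual information that its training messages reveal about local features, plus the bits it spends on $h$ predictions. For every budget $Q\gtrsim N\log(Nd)$, the minimax excess risk for the hardest classes is

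$$\min\Big\{\sqrt{h/N},\ hd/Q\Big\}+h/N$$

up to logarithmic factors. The first term in the minimum is attained by exchanging residuals and fitted values, and the second by sending raw records. No protocol substantially improves on the better of the two. In particular, when $N/h$ is larger than a suitable power of $\log(Nd)$, approaching the centralized risk $h/N$ costs about $Nd$, the size of the entire dataset.

## 1 Introduction

The features needed for a prediction task are often spread over several organizations. A hospital may hold the outcomes of its patients while two laboratories hold their measurements. Moving everything to one site gives the best accuracy, but it is exactly what the participants want to avoid.

Diao, Ding and Tarokh [1] proposed Gradient Assisted Learning for this situation. The label holder, Alice, broadcasts residuals. Each organization fits them with its own model class and returns fitted values. Their Theorem 1 gives conditions under which the loss converges to its infimum over the span of the local classes, and their experiments approach centralized accuracy in about ten rounds. This suggests a stronger guarantee: perhaps GAL, or some improvement of it, can always reach the centralized statistical rate while revealing far less than the data. We show that no method can, even when the true regression function is a sum of one model from each local class.

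The example behind the result is as follows. Two organizations measure the same latent vector with small errors. The label depends on the discrepancy between their measurements in one unknown coordinate. If this discrepancy explains a fraction $\varepsilon$ of the variance of the label, a pooled learner finds it from about $1/\varepsilon$ records. Either measurement alone has correlation of order $\varepsilon$ with the label, which takes $1/\varepsilon^2$ records to notice. We also let the sign of the effect vary with the common key, in one of many orthogonal patterns. The possible signals then point in so many directions that no short summary of the data preserves them.

The contributions are as follows.

- We prove a lower bound for all interactive protocols, with no restriction on local computation or on the number and length of training messages. For explicit classes, an excess risk $\varepsilon$ below $\sqrt{h/N}$ costs about $hd/\varepsilon$, up to logarithmic factors in both expressions. This is the size of a sample that a centralized learner would use. The bound holds for squared loss and for cross-entropy.
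- For squared loss, we match the bound up to logarithmic factors with two classical procedures. This gives the worst-case trade-off for every budget above roughly that of one round of GAL.
- We derive limits on the number of assistance rounds, on guarantees over the span of the local classes, and on differentially private variants.

## 2 Related work

**Assisted Learning** The framework originates in [2] and was extended to general losses and parallel updates in [1]. For sparse linear models, the methods of [3, 4] obtain statistical guarantees, under conditions on the design, with per-round communication independent of the number of features. Collina et al. [5] obtain dimension-free communication by exchanging predictions. Our result limits how far guarantees of this kind can extend to general classes and dependent features.

**Lower Bounds for Vertically Distributed Data** Lower bounds are known for distributed sparse optimization [6], correlation estimation [7], passing predictions through a network [8], and feature-distributed regression under communication constraints [9] or differential privacy [10]. To our knowledge, earlier work does not give a tight trade-off between prediction risk and disclosed information. Nor does it show that classes of polynomial size can force the disclosure of nearly all $Nd$ feature values.

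**Aggregation** In centralized learning, $h/N$ is the rate for selecting among $e^h$ models, and $\sqrt{h/N}$ is the rate for their convex hull when there are many models [11]. Our upper bounds use least squares and exponentiated gradient [12, 13], and we claim no novelty for them. Nearly collinear pairs of features were used in [14] to force a slow rate on coordinate-separable estimators.

**Information Complexity** Our measure of disclosure is a form of internal information cost [15]. The closest technical predecessor is the lower bound for approximating the $\ell_\infty$ distance by Bar-Yossef, Jayram, Kumar and Sivakumar [16]. We borrow their Pythagorean lemma and their device of conditioning on a variable that makes the inputs independent. Related arguments were applied to horizontally distributed estimation in [17]. Bounding Fisher information by communication or mutual information follows [18, 19]. We combine these tools into an average-case bound for an overcomplete family of Gaussian shifts, and realize those shifts by i.i.d. records from a well-specified model.

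## 3 The Cost of Near-Oracle Learning

### 3.1 Notation

There are $M\ge2$ organizations and $N\ge 2$ i.i.d. records $(z,x_1,\dots,x_M,y)$. The key $z$ lies in a finite set and is known to everyone. It may be, for example, a site and a timestamp. Organization $m$ holds $x_m\in\mathbb R^d$, and Alice, organization 1, also holds $y$. We write $Z,X_m,Y$ for the training samples, and $X_{-m}$ for the features of all organizations other than $m$.

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\|V\|_{\psi_2}=\inf\{t>0:\mathbb E e^{V^2/t^2}\le2\}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants depending only on $M$. Throughout,

$$L=\log(4Nd),\qquad L\le h\le N.$$

### 3.2 Problem

We make two assumptions.

**(A1)** Each local class $\mathcal F_m$ consists of at most $e^h$ functions $f(z,x_m)$, each 1-Lipschitz in $x_m$ for the maximum norm.

**(A2)** The label is $y=f^*(z,x)+\xi$, where $f^*=B\sum_m f_m^*$ with $f_m^*\in\mathcal F_m$, and $\mathbb E[e^{t\xi}\mid z,x]\le e^{t^2/2}$ for all $t$. Every feature coordinate, and every $f(z,x_m)$ with $f\in\mathcal F_m$, has $\psi_2$-norm at most 2.

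Let $\mathcal P_B$ be the set of distributions satisfying (A2). The main case is $B=1$. Larger $B$ describes targets in the span of the classes.

A *protocol* may depend on all the classes. It uses a public random seed $R$ and independent private seeds, and has two stages.

- In the *learning stage*, the organizations broadcast bits. The next speaker is determined by $Z$, $R$ and the earlier bits. Each bit is a measurable function of these and of the speaker's data and seed. The transcript $\Pi$ has at most $C$ bits, where $C$ is finite but arbitrary.
- In the *prediction stage*, the organizations receive the key and their own features for a fresh record $(z^\circ,x^\circ)$. They exchange at most $b$ further bits in the same way, still with access to their training data. Alice then outputs $\hat y$.

We pad transcripts to their maximum length. The *risk* on $\mathcal P_B$ is the worst-case excess squared loss,

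$$\sup_{P\in\mathcal P_B}\mathbb E\big(\hat y-f^*(z^\circ,x^\circ)\big)^2.$$

The *disclosure* of organization $m$ is

$$D_m=\sup_{P\in\mathcal P_B} I(X_m;\Pi\mid X_{-m},Y,Z,R).$$

It measures what the other organizations together learn about $X_m$ beyond what they could infer already. Revealing labels is free. Since $D_m\le C\log2$, a lower bound on disclosure is also a lower bound on communication.

Prediction bits must be counted as well, since otherwise all learning could be postponed to that stage. We therefore define the *cost* of a protocol as

$$\sum_m D_m+h(b+1).$$

### 3.3 The Lower Bound

**Theorem 1.** There is an absolute constant $c\in(0,1)$ with the following property. For all $M,N,d,h$ as above, there are classes satisfying (A1), with at most $2N^2$ possible keys, such that for every $B\ge1$ and $0<\varepsilon\le c$, every protocol with risk at most $\varepsilon$ on $\mathcal P_B$ satisfies

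$$D_m+D_{m'}+h(b+1)\ \ge\ \frac{c\,hd}{\varepsilon L^2}\,\exp\Big(-\frac{LN\varepsilon^2}{cB^2h}\Big)\qquad\text{for all } m\ne m'. \tag{1}$$

Moreover, $\varepsilon\ge ch/(LN)$.

The exponential factor is at least $1/e$ when $\varepsilon\le B\sqrt{ch/(LN)}$. In that range, unless a single prediction takes $\Omega(d/(\varepsilon L^2))$ bits, every organization but at most one has disclosure $\Omega(hd/(\varepsilon L^2))$. Pooling has the same pattern: everyone except the recipient gives up records.

Theorem 1 also holds for binary labels whose log-odds equal $f^*$, with excess cross-entropy as the risk. Both versions are proved in Appendix B.

### 3.4 Two Matching Protocols

For an integer $\rho\ge2$, let $[t]_\rho$ be $t$ clipped to $[-\rho,\rho]$ and rounded toward zero to a multiple of $1/\rho$. It takes $O(\log\rho)$ bits to send.

**Algorithm 1 (Assist).** Organization $m$ starts with uniform weights $\omega_{1,m}$ on $\mathcal F_m$. For $i=1,\dots,n$:

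1. Organization $m$ forms $F_{i,m}=\sum_f\omega_{i,m}(f)f$ and sends $[F_{i,m}(z_i,x_{i,m})]_N$.
2. Alice broadcasts the residual $r_i=\big[\,y_i-\sum_m[F_{i,m}(z_i,x_{i,m})]_N\,\big]_N$.
3. Organization $m$ sets $\omega_{i+1,m}(f)\propto\omega_{i,m}(f)\exp\big(\eta\, r_if(z_i,x_{i,m})\big)$.

The final local model is $n^{-1}\sum_iF_{i,m}$.

**Algorithm 2 (Pool).** Each organization sends Alice its first $n$ rows, rounded coordinatewise by $[\cdot]_{Nd}$. Alice minimizes the squared error on the rounded records over $\mathcal F_1+\dots+\mathcal F_M$ and announces the selected local models.

In both protocols, a prediction is the sum of the values of the final local models, each rounded by $[\cdot]_N$. Thus $b=O(\log N)$.

**Theorem 2.** Under (A1), the following bounds hold on $\mathcal P_1$.

1. For $h\le n\le N$ and a suitable $\eta$, Algorithm 1 has $C=O(n\log N)$ and risk $O(\sqrt{h/n})$.
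2. For $1\le n\le N$, Algorithm 2 has $C=O(ndL+h)$ and risk $O(hL/n)$.

Let $\mathcal R(Q)$ be the supremum, over key sets and classes satisfying (A1), of the infimum of the risk on $\mathcal P_1$ among protocols of cost at most $Q$.

**Theorem 3.** Put $\varrho(Q)=\min\{\sqrt{h/N},\,hd/Q\}+h/N$. There is a constant $C_0=C_0(M)$ such that

$$L^{-2}\varrho(Q)\ \lesssim\ \mathcal R(Q)\ \lesssim\ L^2\varrho(Q)\qquad\text{for all } Q\ge C_0NL.$$

The lower bound holds for every $Q>0$, for the classes of Theorem 1. The same statements hold if the cost is defined as $C+h(b+1)$.

Ignoring logarithms, and when $d>\sqrt{N/h}$, raising the budget from $N$ to $d\sqrt{hN}$ brings no improvement. Beyond that point, the best use of the budget is to send raw records.

## 4 Case Studies

Each case concerns the classes of Theorem 1.

**Near-oracle accuracy** Suppose the risk on $\mathcal P_1$ is at most $\lambda h/N$, where $1\le\lambda\le c\sqrt{N/(hL)}$. Then (1) gives

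$$\text{cost}\ \gtrsim\ \frac{Nd}{\lambda L^2}. \tag{2}$$

Pooling all the records attains $\lambda=O(L)$ with $O(NdL)$ bits. A protocol that comes within a polylogarithmic factor of this risk therefore saves at most a polylogarithmic factor in cost. This is already so for $h=L$, when each class has at most $4Nd$ models.

**Number of assistance rounds** Consider GAL with $T$ rounds and $b_0$-bit numbers. Then $C\le MNTb_0$ and $b\le MTb_0$, so the cost is $O(NTb_0)$. By (2), risk $\lambda h/N$ in the above range requires

$$T\gtrsim \frac{d}{\lambda b_0L^2}.$$

This holds for any local objectives, assistance weights, learning rates or acceleration scheme. In $d$ rounds, an organization could have sent its $d$ feature columns instead.

**Targets in the span** The convergence theorem of [1] concerns the span of the local classes. Take $B=\sqrt N$, so that the targets are combinations of at most $M$ models in that span. The exponential in (1) is then at least $1/e$ for every $\varepsilon\le c$. Even a small constant risk, guaranteed uniformly over these targets, costs $\Omega(hd/L^2)$. The records that stay local reduce this bound only through $L$.

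**Privacy enhancement** Suppose that changing one row of any $X_m$, with all other data and $R$ fixed, changes the probability of each learning transcript by a factor of at most $e^{\varepsilon_{\rm p}}$. Given $(X_{-m},Y,Z,R)$, the rows of $X_m$ are independent. The information in $\Pi$ about $X_m$ is therefore at most the sum over rows of the information about each row given the others. Each term is at most $\varepsilon_{\rm p}$, so $D_m\le\varepsilon_{\rm p}N$, as in [20]. Theorem 3 shows that the risk on $\mathcal P_1$ is

$$\gtrsim\ L^{-2}\min\Big\{\sqrt{\frac hN},\ \frac{hd}{\varepsilon_{\rm p}N+h(b+1)}\Big\}.$$

## 5 Conclusion

For well-specified additive regression over finite classes, exchanging residuals attains risk $\sqrt{h/N}$ with communication independent of the number of features. In the worst case, and up to logarithmic factors, any better accuracy costs as much as pooling enough records to achieve it. A guarantee of near-oracle performance with little disclosure therefore needs further assumptions on the classes or on the dependence between organizations.

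# Appendix

## A Additional Discussions

### A.1 Scope

The lower bound is a worst-case statement whose example has strongly correlated features across organizations. It is consistent with the experiments and the asymptotic theorem of [1].

Algorithm 1 uses the same kinds of messages as GAL and keeps the classes private, but it is a different algorithm. We do not claim its rate for GAL itself.

Disclosure is measured information-theoretically. Encryption can make disclosed information computationally inaccessible, although the communication bound still applies.

### A.2 Future work

The two sides of Theorem 3 differ by a factor $L^4$. We have not determined the dependence on a growing number of organizations, or the full trade-off for budgets below $NL$. For cross-entropy we prove only the lower bound.

## B Theoretical Analysis

### B.1 The hard family

Let $s=\lfloor h/L\rfloor$, so that $h/(2L)\le s\le N$. Let $K$ be the power of two with $N\le K<2N$. Let $\chi_k(a)\in\{\pm1\}$ be the entries of a $K\times K$ Hadamard matrix, so that

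$$\sum_{k=1}^K\chi_k(a)\chi_k(a')=K\,\mathbf 1\{a=a'\}. \tag{3}$$

A key is a pair $z=(j,a)\in[s]\times[K]$, and we call $j$ its *stratum*. For $\theta\in(\{0\}\cup([K]\times[d]))^s$, define

$$g_\theta\big((j,a),u\big)=\begin{cases}\chi_k(a)\,u_\ell,&\theta_j=(k,\ell),\\ 0,&\theta_j=0.\end{cases}$$

Every organization has the class $\{\pm g_\theta\}$. Its size is at most $2(1+Kd)^s\le(4Nd)^s\le e^h$, so (A1) holds.

Fix $m\neq m'$, $B\ge1$, and a protocol with risk at most $\varepsilon\le c$. Set

$$\delta=1000\varepsilon,\qquad \gamma=\frac{\delta}{2B},\qquad \tau^2=\frac{\delta(1-\delta)}{2B^2}.$$

We take $c$ small enough that $\delta\le1/10$. In particular,

$$\gamma\le\frac{\delta}{2B},\qquad \frac{\gamma^2}{\tau^2}\le\delta. \tag{4}$$

To define $P_\theta$, draw independently a uniform key $(j,a)$, a label $y\sim\mathcal N(0,1)$, and $w,\alpha,\beta\sim\mathcal N(0,I_d)$. If $\theta_j=(k,\ell)$, put

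$$u=w+\tau\alpha+\gamma y\chi_k(a)e_\ell,\qquad v=w+\tau\beta-\gamma y\chi_k(a)e_\ell,$$

where $e_\ell$ is the $\ell$th unit vector. If $\theta_j=0$, omit the terms containing $y$. Give $u$ to organization $m$, $v$ to organization $m'$, and the zero vector to the others.

We check that $P_\theta\in\mathcal P_B$ with $f^*=B\big(g_\theta(z,u)-g_\theta(z,v)\big)$. Condition on the key. If $\theta_j=0$, then $f^*=0$ and $y$ is independent of the features. If $\theta_j=(k,\ell)$, then

$$f^*=\delta y+\sqrt{\delta(1-\delta)}\,\zeta$$

for a standard Gaussian $\zeta$ independent of $y$. Hence $\operatorname{Var}f^*=\operatorname{Cov}(f^*,y)=\delta$. The sum $u_\ell+v_\ell$ and the remaining coordinates are jointly independent of $(y,f^*)$. It follows that $y-f^*\sim\mathcal N(0,1-\delta)$ is independent of all the features.

Finally, given the key, every feature and every model value is a centered Gaussian of variance at most $1+\tau^2+\gamma^2\le3/2$. Its $\psi_2$-norm is therefore at most 2.

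### B.2 Two lemmas

Let $\Gamma$ be a finite-valued random transcript whose law, on inputs $u,v\in\mathbb R^{Nd}$, has the form

$$\Pr(\Gamma=\pi\mid u,v)=p_\pi(u)\,q_\pi(v),\qquad 0\le p_\pi,q_\pi\le1. \tag{5}$$

From now on, $\alpha,\beta$ are independent standard Gaussian vectors in $\mathbb R^{Nd}$. Define

$$\bar p_\pi(u)=\mathbb E\,p_\pi(u+\tau\alpha),\qquad \bar q_\pi(v)=\mathbb E\,q_\pi(v+\tau\beta),\qquad \Psi(u,v)=\Big(\sqrt{\bar p_\pi(u)\bar q_\pi(v)}\Big)_\pi .$$

Each $\bar p_\pi$ and $\bar q_\pi$ is smooth, and is either identically zero or everywhere positive. After discarding the coordinates that vanish, $\Psi$ is a smooth map into a Euclidean unit sphere. By Cauchy–Schwarz, the total variation distance between two laws is at most the Euclidean distance between their square-root vectors.

**Lemma 1** ([16]). For all $u,u',v,v'$,

$$\|\Psi(u,v)-\Psi(u,v')\|^2\le2\|\Psi(u,v)-\Psi(u',v')\|^2.$$

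*Proof.* Multiply the inequality $\bar p_\pi(u)+\bar p_\pi(u')\ge2\sqrt{\bar p_\pi(u)\bar p_\pi(u')}$ by $\sqrt{\bar q_\pi(v)\bar q_\pi(v')}$ and sum over $\pi$. This gives

$$\langle\Psi(u,v),\Psi(u,v')\rangle+\langle\Psi(u',v),\Psi(u',v')\rangle\ge2\langle\Psi(u,v),\Psi(u',v')\rangle.$$

The second term on the left is at most 1. The claim follows because all the vectors have unit length. ∎

**Lemma 2** (cf. [18, 19]). Fix $\mu$ and put $\Phi(w)=\Psi(w+\mu,w-\mu)$. If $\Gamma$ is generated on the inputs $(w+\mu+\tau\alpha,\ w-\mu+\tau\beta)$, then

$$\sum_{i\in[N],\,\ell\in[d]}\|\partial_{i\ell}\Phi(w)\|^2\le\tau^{-2}I(\alpha,\beta;\Gamma).$$

*Proof.* Differentiating the Gaussian densities gives

$$\nabla_w\Pr(\Gamma=\pi)=\tau^{-1}\mathbb E\big[(\alpha+\beta)\mathbf 1\{\Gamma=\pi\}\big].$$

The left side of the claim therefore equals

$$\frac{\mathbb E\big\|\mathbb E[\alpha+\beta\mid\Gamma]\big\|^2}{4\tau^2}\le\frac{\mathbb E\big\|\mathbb E[(\alpha,\beta)\mid\Gamma]\big\|^2}{2\tau^2}.$$

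A law with mean $\bar x$ has relative entropy at least $\|\bar x\|^2/2$ with respect to the standard Gaussian. This is the Donsker–Varadhan inequality for the function $\langle\bar x,\cdot\rangle$. Apply it to the law of $(\alpha,\beta)$ given $\Gamma$, and average. ∎

### B.3 Proof of Theorem 1

**Step 1: prediction gives a test in each stratum.** Draw the coordinates of $\theta$ independently. Each is 0 with probability $1/2$ and is otherwise uniform on $[K]\times[d]$. Run the learning stage on a sample from $P_\theta$.

For every $j\in[s]$, independently draw an unlabeled test record from $P_0$ conditioned on stratum $j$. Run the prediction stage on it, and let Alice append the bit

$$A_j=\mathbf 1\{|\hat y|>\sqrt\delta/10\}.$$

Let $\Gamma$ consist of $\Pi$, the $s$ prediction transcripts and these bits. It has $s(b+1)$ bits beyond $\Pi$.

Let $\varepsilon_j^0$ and $\varepsilon_j^1$ be the mean squared errors for a test record from $P_\theta$ in stratum $j$, given $\theta_j=0$ and $\theta_j\ne0$ respectively. The average over $j$ of $\varepsilon_j^0+\varepsilon_j^1$ is at most $2\varepsilon$.

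If $\theta_j=0$, our test record has the correct law and $f^*=0$. Markov's inequality gives

$$\Pr(A_j=1\mid\theta_j=0)\le100\varepsilon_j^0/\delta.$$

If $\theta_j=(k,\ell)$, a record with the correct law has $f^*\sim\mathcal N(0,\delta)$, so $|f^*|\le\sqrt\delta/5$ with probability at most $0.16$. Outside this event, $A_j=0$ implies $|\hat y-f^*|\ge\sqrt\delta/10$.

The law of our test record differs from the correct one only in that the variance of $u_\ell-v_\ell$ is multiplied by $1-\delta$. The correct density is at least $\sqrt{1-\delta}$ times ours, so the total variation distance is at most $\delta$. Thus

$$\Pr(A_j=0\mid\theta_j\ne0)\le0.16+\delta+100\varepsilon_j^1/\delta.$$

Put $\Delta_j=\Pr(A_j=1\mid\theta_j\ne0)-\Pr(A_j=1\mid\theta_j=0)$. We have shown that

$$\frac1s\sum_j\Delta_j\ \ge\ 0.84-\delta-\frac{200\varepsilon}{\delta}\ \ge\ 0.54. \tag{6}$$

**Step 2: the effect of one signal.** Let $\mathcal C$ consist of $Y,Z,R$ and the test records. It is independent of $\theta$. The training features of organizations $m$ and $m'$ are

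$$U=W+\mu_\theta+\tau\alpha,\qquad V=W-\mu_\theta+\tau\beta,$$

where $W,\alpha,\beta$ are independent standard Gaussian vectors in $\mathbb R^{Nd}$, independent of $(\theta,\mathcal C)$. Here $\mu_\theta$ is the sum of the vectors $\nu_{jk\ell}$ over the strata with $\theta_j=(k,\ell)$. Writing $z_i=(j_i,a_i)$, these vectors have entries

$$(\nu_{jk\ell})_{i\ell'}=\gamma\,y_i\,\chi_k(a_i)\,\mathbf 1\{j_i=j,\ \ell'=\ell\}.$$

Their squared length, $\kappa_j=\gamma^2\sum_{i:j_i=j}y_i^2$, does not depend on $(k,\ell)$.

Fix $\mathcal C$. A transcript occurs exactly when each organization's input and private seed are consistent with it. The seeds are independent, so (5) holds, with the constant factors from the other organizations absorbed into $p_\pi$. Put $\Phi_\theta(w)=\Psi(w+\mu_\theta,w-\mu_\theta)$. This is the square-root vector of the law of $\Gamma$ given $\theta$, $\mathcal C$ and $W=w$.

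Suppose $\theta_j=0$. Let $\theta'$ be obtained by changing that coordinate to $(k,\ell)$, and write $\nu=\nu_{jk\ell}$. Apply Lemma 1 with

$$(u,v)=(w+\nu+\mu_\theta,\ w+\nu-\mu_\theta),\qquad (u',v')=(w-\nu+\mu_\theta,\ w-\nu-\mu_\theta).$$

Since $\Psi(u,v')=\Phi_{\theta'}(w)$, we get

$$\|\Phi_{\theta'}(w)-\Phi_\theta(w+\nu)\|\le\sqrt2\,\|\Phi_\theta(w+\nu)-\Phi_\theta(w-\nu)\|.$$

Thus moving the two inputs in opposite directions is controlled by moving them together. With $\partial_\nu$ denoting the derivative along the vector $\nu$, the triangle inequality gives

$$\|\Phi_{\theta'}(w)-\Phi_\theta(w)\|\le\Big(\sqrt2\int_{-1}^1+\int_0^1\Big)\|\partial_\nu\Phi_\theta(w+t\nu)\|\,dt.$$

The density of $W+t\nu$ relative to $W$ has second moment $e^{t^2\kappa_j}$. For $|t|\le1$, Cauchy–Schwarz therefore gives

$$\mathbb E_W\|\partial_\nu\Phi_\theta(W+t\nu)\|\le e^{\kappa_j/2}\big(\mathbb E_W\|\partial_\nu\Phi_\theta(W)\|^2\big)^{1/2}.$$

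As $2\sqrt2+1<4$, we obtain

$$\big|\Pr(A_j=1\mid\theta',\mathcal C)-\Pr(A_j=1\mid\theta,\mathcal C)\big|\le4e^{\kappa_j/2}\big(\mathbb E_W\|\partial_{\nu}\Phi_\theta(W)\|^2\big)^{1/2}. \tag{7}$$

**Step 3: summing over all signals.** Let $\Lambda_z=\sum_{i:z_i=z}y_i^2$, and let $G$ be the event $\max_z\Lambda_z\le16L$. We use

$$\mathbb E e^{ty^2}\le(1-2t)^{-1/2}\le1+2t\qquad(0\le t\le1/4). \tag{8}$$

Since $sK\ge N$, this gives $\mathbb E e^{\Lambda_z/4}\le\big(1+\tfrac1{2sK}\big)^N<2$. By Markov's inequality and a union bound,

$$\Pr(G^c)\le2sKe^{-4L}\le1/64.$$

Inequality (8) also gives

$$\mathbb E e^{\kappa_j}\le(1+2\gamma^2/s)^N\le e^{2\gamma^2N/s}.$$

For every $\theta$ and $w$, orthogonality (3) and Cauchy–Schwarz show that, on $G$,

$$\sum_{j,k,\ell}\|\partial_{\nu_{jk\ell}}\Phi_\theta\|^2=\gamma^2K\sum_{z,\ell}\Big\|\sum_{i:z_i=z}y_i\,\partial_{i\ell}\Phi_\theta\Big\|^2\le16L\gamma^2K\sum_{i,\ell}\|\partial_{i\ell}\Phi_\theta\|^2. \tag{9}$$

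Let $\Delta_j^*$ be the expectation of $\mathbf 1_G$ times the left side of (7). The expectation is over $\mathcal C$, a uniform pair $(k,\ell)$, and $\theta$ conditioned on $\theta_j=0$. The resulting $\theta'$ has the law of $\theta$ conditioned on $\theta_j\ne0$, so $\Delta_j\le\Delta_j^*+1/64$. By (6), the average of the $\Delta_j^*$ is at least $1/2$, and hence

$$\sum_j(\Delta_j^*)^2\ge s/4.$$

Now apply Cauchy–Schwarz to (7). Removing the conditioning on $\theta_j=0$ costs at most a factor of 2, so

$$(\Delta_j^*)^2\le32\,e^{2\gamma^2N/s}\ \mathbb E\Big[\frac{\mathbf 1_G}{Kd}\sum_{k,\ell}\|\partial_{\nu_{jk\ell}}\Phi_\theta(W)\|^2\Big].$$

Sum over $j$ and use (9), Lemma 2 and (4). With $J=I(U,V;\Gamma\mid W,\theta,\mathcal C)$, the result is

$$\frac s4\le\frac{512\,L\delta}{d}\exp\Big(\frac{\delta^2N}{2B^2s}\Big)\,J. \tag{10}$$

Here we used that $(U,V)$ and $(\alpha,\beta)$ determine each other given $(W,\theta,\mathcal C)$.

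**Step 4: comparison with disclosure.** Write $\mathcal D=(Y,Z,R,\theta)$. The test records are independent of the learning stage, so

$$J\le I(U,V;\Pi\mid W,\mathcal D)+s(b+1)\log2.$$

Given $(W,\mathcal D)$, the inputs $U$ and $V$ are independent. The chain rule then gives

$$I(U,V;\Pi\mid W,\mathcal D)\le I(U;\Pi\mid V,W,\mathcal D)+I(V;\Pi\mid U,W,\mathcal D).$$

The transcript is independent of $W$ given $(U,V,\mathcal D)$. Consequently,

$$I(U;\Pi\mid V,W,\mathcal D)\le H(\Pi\mid V,\mathcal D)-H(\Pi\mid U,V,\mathcal D)=I(U;\Pi\mid V,\mathcal D)\le D_m.$$

The last inequality holds because each $P_\theta$ lies in $\mathcal P_B$ and the remaining organizations have constant features. The other term is at most $D_{m'}$ in the same way. Thus

$$J\le D_m+D_{m'}+h(b+1).$$

Substituting this, $\delta=1000\varepsilon$ and $s\ge h/(2L)$ into (10) proves (1) for a small absolute $c$.

**Step 5: the centralized bound.** Given $(W,\mathcal C)$, the laws of $(U,V)$ under $\theta$ and $\theta'$ are Gaussian, with relative entropy $\kappa_j/\tau^2$. By (4), its expectation is at most $\delta N/s$. Pinsker's and Jensen's inequalities give $\Delta_j\le\sqrt{\delta N/(2s)}$. By (6), $\delta\ge s/(2N)$, and so $\varepsilon\ge ch/(LN)$. ∎

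### B.4 Proof of Theorem 1 for cross-entropy

Replace the regression equation in (A2) by $y\in\{\pm1\}$ and $\Pr(y=1\mid z,x)=\sigma(f^*)$, where $\sigma(t)=1/(1+e^{-t})$. Alice outputs a probability $\hat p$. By Pinsker's inequality, her excess cross-entropy is at least $2\,\mathbb E(\hat p-\sigma(f^*))^2$.

Use the construction of B.1 with $y$ uniform on $\{\pm1\}$ and

$$\delta=12500\varepsilon\le\frac1{10},\qquad\gamma=\frac{\delta}{4B},\qquad\tau^2=\frac{\delta}{2B^2}.$$

When $\theta_j\ne0$, we have $f^*=\delta y/2+\sqrt\delta\,\zeta$, and Bayes' rule shows that the log-odds equal $f^*$. When $\theta_j=0$, both are zero. The $\psi_2$-norms are at most $\sqrt{8(1+\tau^2)/3}+\gamma/\sqrt{\log2}<2$.

In Step 1, take $A_j=\mathbf 1\{|\hat p-1/2|>\sqrt\delta/50\}$. When $\theta_j\neq0$, the event $|f^*|\le\sqrt\delta/5$ still has probability at most $0.16$. Outside it, $|\sigma(f^*)-1/2|\ge\sqrt\delta/25$, because $\sigma'\ge1/5$ on $[-1/2,1/2]$.

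The total variation distance between the two test laws is at most that between $\mathcal N(\delta/2,\delta)$ and $\mathcal N(0,\delta)$, which is at most $\sqrt\delta/5$. Markov's inequality now gives

$$\frac1s\sum_j\Delta_j\ge0.84-\frac{\sqrt\delta}{5}-\frac{2500\varepsilon}{\delta}\ge0.54.$$

Relations (4) and (8) still hold, and $\mathbb Ey^2=1$. Steps 2–5 therefore apply, with the new ratio $\delta/\varepsilon$ affecting only $c$. ∎

### B.5 Proof of Theorem 2

The rounding map satisfies

$$|[t]_\rho|\le|t|,\qquad |t-[t]_\rho|\le(1+t^2)/\rho. \tag{11}$$

Each final local model is a convex combination of functions with $\psi_2$-norm at most 2. Rounding in the prediction stage thus has mean squared error $O(N^{-2})$, which is absorbed in both bounds. Write $\|\cdot\|_P$ for the $L^2(P)$ norm.

**Algorithm 1.** Put $F_i=\sum_mF_{i,m}$. For $f\in\mathcal F_m$, let

$$G_{i,m}(f)=r_i\,(f-F_{i,m})(z_i,x_{i,m}).$$

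Let $\mathbb E_i$ denote expectation given the first $i-1$ records. Under this conditioning, both factors of $G_{i,m}(f)$ have $\psi_2$-norm $O(1)$. Hence there is $\eta_0=\eta_0(M)>0$ with $\mathbb E_i e^{\eta_0|G_{i,m}(f)|}\le2$. For $0<\eta\le\eta_0$, comparing power series gives

$$\mathbb E_i\big[e^{\eta G_{i,m}(f)}-1-\eta G_{i,m}(f)\big]\le2\eta^2/\eta_0^2.$$

The update rule implies

$$\log\frac{\omega_{i+1,m}(f_m^*)}{\omega_{i,m}(f_m^*)}=\eta G_{i,m}(f_m^*)-\log\sum_f\omega_{i,m}(f)e^{\eta G_{i,m}(f)}.$$

Since $\sum_f\omega_{i,m}(f)G_{i,m}(f)=0$ and $\log t\le t-1$, the last logarithm has expectation at most $2\eta^2/\eta_0^2$. The left side sums over $i$ to at most $h$. Taking $\eta=\eta_0\sqrt{h/n}$ yields

$$\sum_{i=1}^n\mathbb E\,G_{i,m}(f_m^*)\le3\sqrt{hn}/\eta_0.$$

By (11), $r_i$ differs from $y_i-F_i(z_i,x_i)$ by $O(1/N)$ in conditional $L^2$ norm. The noise has conditional mean zero, so

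$$\sum_m\mathbb E_iG_{i,m}(f_m^*)=\|f^*-F_i\|_P^2+O(1/N).$$

Thus $n^{-1}\sum_i\mathbb E\|f^*-F_i\|_P^2\lesssim\sqrt{h/n}$, and convexity gives the same bound for the averaged model. Each step sends $O(\log N)$ bits.

**Algorithm 2.** Let $\mathcal G=\{f-f^*:f\in\mathcal F_1+\dots+\mathcal F_M\}$, so that $|\mathcal G|\le e^{Mh}$. Let $\hat g\in\mathcal G$ correspond to the selected model. Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean on the first $n$ records.

Rounding changes the value of any sum of models at record $i$ by at most $e_i=\sum_m\|x_{i,m}-[x_{i,m}]_{Nd}\|_\infty$. By (11) and (A2), $\mathbb Ee_i^2\lesssim N^{-2}$. The choice of the model gives $\|\xi-\hat g\|\le\|\xi\|+2\|e\|$. Squaring and rearranging,

$$\tfrac12\|\hat g\|^2\le\max_{g\in\mathcal G}\Big(2\langle\xi,g\rangle-\tfrac12\|g\|^2\Big)+4\|\xi\|\|e\|+4\|e\|^2.$$

The last two terms have expectation $O(1)$. For each $g$, (A2) gives $\mathbb E\exp(\langle\xi,g\rangle/2-\|g\|^2/8)\le1$. By Jensen's inequality, the maximum has expectation at most $4Mh$. Therefore $\mathbb E\|\hat g\|^2\lesssim h$.

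To pass to the population norm, set $t_0=16M^2\log N$ and $V_g=\min\{g^2,t_0\}$, and let $\bar V_g$ be the mean of $V_g$ under $P$. Since $\|g\|_{\psi_2}\le4M$, integrating the tail gives

$$\|g\|_P^2\le\bar V_g+32M^2/N.$$

The inequality $e^{-t}\le1-t/2$ on $[0,1]$ gives

$$\mathbb E\exp\Big(\frac{n\bar V_g/2-\sum_iV_g(z_i,x_i)}{t_0}\Big)\le1.$$

Hence the maximum over $g$ of the numerator has expectation at most $t_0Mh$. It follows that

$$\mathbb E\|\hat g\|_P^2\le\frac2n\big(\mathbb E\|\hat g\|^2+t_0Mh\big)+\frac{32M^2}{N}\lesssim\frac{hL}{n}.$$

The rows take $O(ndL)$ bits to send, and the model indices take $O(h)$ bits. ∎

### B.6 Proof of Theorem 3

**Lower bound.** Use the classes of Theorem 1, and let a protocol of cost at most $Q$ have risk at most $\varepsilon$, where $\varepsilon>0$. Note that $\varrho(Q)\le2\sqrt{h/N}$. If $\varepsilon>c\sqrt{h/(LN)}$, then $\varepsilon\gtrsim L^{-2}\varrho(Q)$ at once.

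Otherwise Theorem 1 applies, and the exponential in (1) is at least $1/e$. Under either definition of cost, the left side of (1) is at most $2Q$. Thus $\varepsilon\gtrsim hd/(L^2Q)$. Theorem 1 also gives $\varepsilon\gtrsim h/(LN)$, and the two bounds together prove the claim.

**Upper bound.** Under either definition, the cost is $O(C+h(b+1))$. Algorithm 1 with $n=N$ has cost $O(NL)$, so it is admissible when $C_0$ is large. Its risk is $O(\sqrt{h/N})$.

Algorithm 2 has cost at most $C_1L(nd+h)$ for some $C_1=C_1(M)$. Take $C_0\ge2C_1$ and

$$n=\min\big\{N,\ \lfloor Q/(2C_1Ld)\rfloor\big\}.$$

If $n\ge1$, Algorithm 2 is admissible and has risk $O(L^2hd/Q+Lh/N)$. If $n=0$, then $L^2hd/Q\gtrsim1$, and Algorithm 1 already satisfies this bound. Choosing the better protocol gives $\mathcal R(Q)\lesssim L^2\varrho(Q)$. ∎
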